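\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Qb{\mathbb{Q}}
\newcommand\Gb{\mathbb{G}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Gc{\mathcal{G}}
\newcommand\Ec{\mathcal{E}}
\newcommand\Phist{\Phi^{\ast}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\df}{def}

\title{Improving RSB bounds on the maximum cut by splitting levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For small $d$, the best known upper bounds on the maximum cut of a random $d$-regular graph are Harangi's two-step replica symmetry breaking (2-RSB) bounds. We prove that for $d=3$ and for all even $d\ge4$, no bound with finitely many steps is sharp. Passing from $r$ to $r+s$ steps, where $1\le s\le r$, lowers the fully optimized bound on the cut fraction by at least $c\,s^2r^{-8}d^{-1/2}$. Here $c>0$ is an absolute constant, which we do not compute. The same holds for odd $d$ that are large in terms of $r$.

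In particular, for all $d\ge3$ apart from finitely many odd $d\ge5$, the 2-RSB bound can be lowered by a constant times $d^{-1/2}$, uniformly in its parameters.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study upper bounds on the \emph{maximum cut} of \emph{random regular graphs}. For a graph $G$, let $\gamma(G)$ be the largest fraction of its edges that can run between a set of vertices and its complement. Let $\Gb_{N,d}$ be uniformly distributed on the $d$-regular graphs with $N$ vertices, where $d\ge3$ is fixed and $N\to\infty$. Statistical physics supplies a hierarchy of upper bounds on $\gamma(\Gb_{N,d})$, indexed by the number $r$ of steps of replica symmetry breaking (RSB). The question addressed here is how much is gained by taking further steps.

\subsection{Ising model and interpolation method}
Let $Z_{G,\beta}=\sum_\sigma e^{-\beta\mathcal H_G(\sigma)}$, where $\sigma$ runs over $\{\pm1\}^{V(G)}$ and $\mathcal H_G(\sigma)$ counts the edges whose endpoints have equal spins. Put
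\[
\Phi_d(\beta)=\lim_{N\to\infty}\frac1N\Eb\log Z_{\Gb_{N,d},\beta},
\qquad
\Phist_d=\liminf_{\beta\to\infty}\frac{\Phi_d(\beta)}\beta .
\]
The first limit exists by \cite{BGT}. By \cite[Lemma 1.1]{Har}, with probability $1-o_N(1)$,
\begin{equation}\label{eq:gamma}
\gamma(\Gb_{N,d})\le1+\frac2d\Phist_d+o_N(1).
\end{equation}

Upper bounds on $\Phist_d$ come from the interpolation method \cite{FL,PT,SSZ}. Coja-Oghlan, Loick, Mezei and Sorkin \cite{CLMS} used it to prove the 1-RSB bound predicted by Zdeborov\'a and Boettcher \cite{ZB}. Harangi went on to two steps. His main theorem \cite[Theorem 1.2]{Har} takes $z,m\in(0,1)$, a probability vector $(p_1,\dots,p_n)$ and probability distributions $q_1,\dots,q_n$ on $\{-1,0,1\}$, and states that $\Phist_d\le R_d(z,m,p,q)$, where
\begin{equation}\label{eq:R}
\begin{split}
m\log(1/z)\,R_d={}&\log\sum_{i_1,\dots,i_d}p_{i_1}\cdots p_{i_d}\,
F_z^{\rm star}(q_{i_1},\dots,q_{i_d})^m\\
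&-\frac d2\log\sum_{i_1,i_2}p_{i_1}p_{i_2}\,F_z^{\rm edge}(q_{i_1},q_{i_2})^m .
\end{split}
\end{equation}
Here, for independent $t_1,t_2,\dots$ with the indicated distributions,
\[
F^{\rm star}_z=\Eb\, z^{(\sum_i|t_i|-|\sum_i t_i|)/2},\qquad
F^{\rm edge}_z=\Eb\, z^{(|t_1|+|t_2|-|t_1-t_2|)/2}.
\]
Numerical optimization of the parameters gave, for instance, the bounds $0.923867$, $0.867901$ and $0.804356$ on the cut fraction for $d=3$, $4$ and $6$. The cubic value is still quoted as the record in \cite{MRS}.

\subsection{Discrete $r$-RSB formula}
A \emph{filtered space} is a finite probability space with a right-continuous increasing family of $\sigma$-algebras $(\Fc_y)_{y\ge0}$ that eventually contains all subsets. Its \emph{levels} are the points $y>0$ with $\Fc_y\ne\Fc_{y-}$. Suppose the levels are $y_1<\dots<y_r$, and let $y_0=0$. For a random variable $X$, set $X_y=X$ for $y\ge y_r$, and
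\begin{equation}\label{eq:nested}
X_y=\frac1{y_j}\log\Eb\big[\exp(y_jX_{y_j})\bigm|\Fc_y\big]
\quad(y_{j-1}\le y<y_j),\qquad \Ec X=\Eb X_0 .
\end{equation}
Products of filtered spaces carry the product measure and the product filtration.

A \emph{trial} $\zeta$ is a filtered space together with a random variable $u\in[-1,1]$. With independent copies $u_1,\dots,u_d$, define
\[
P_d(\zeta)=\frac d2+\Ec|u_1+\dots+u_d|-\frac d2\,\Ec|u_1-u_2| ,
\]
\[
E_{d,r}=\inf\{P_d(\zeta):\zeta\text{ has at most $r$ levels}\},
\qquad B_{d,r}=\frac12+\frac{E_{d,r}}d .
\]
The levels are the Parisi parameters at zero temperature. We allow $\Fc_0$ to be non-trivial. This is the outer layer of randomness mentioned after \cite[Theorem 3.2]{Har}, and it is not counted as a step. The following reformulation of known results identifies $B_{d,r}$ as the fully optimized $r$-RSB bound.

\begin{lemma}\label{lem:valid}
For all $d\ge3$ and $r\ge1$ we have $1+\frac2d\Phist_d\le B_{d,r}$. For every choice of parameters in \eqref{eq:R} we have $B_{d,2}\le1+\frac2dR_d(z,m,p,q)$.
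\end{lemma}

Our main result is a lower bound on the gain from further steps.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all integers $1\le s\le r$.
\begin{enumerate}
\item[(i)] If $d=3$, or if $d\ge4$ is even, then
\[
B_{d,r+s}\le B_{d,r}-\frac{c\,s^2}{r^8\sqrt d}.
\]
\item[(ii)] If $d\ge5$ is odd, the same inequality holds with $3/(2d)$ added to the right-hand side.
\end{enumerate}
\end{theorem}

For the degrees in (i), taking $s=1$ shows that $B_{d,1}>B_{d,2}>B_{d,3}>\cdots$. Taking $s=r$ and using \eqref{eq:gamma}, we get that with probability $1-o_N(1)$,
\begin{equation}\label{eq:rate}
\gamma(\Gb_{N,d})\le B_{d,r}-\frac{c}{r^6\sqrt d}+o_N(1).
\end{equation}
By (ii), this also holds for odd $d\ge9c^{-2}r^{12}$, with $c/2$ in place of $c$. The case $r=2$, $s=1$ strengthens Harangi's theorem as follows.

\begin{corollary}\label{cor:2rsb}
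There are absolute constants $c'>0$ and $d_0$ with the following property. If $d=3$, or $d\ge4$ is even, or $d\ge d_0$, then for every $n$ and all $z,m,p,q$,
\[
\Phist_d\le R_d(z,m,p,q)-c'\sqrt d .
\]
\end{corollary}

The improvement thus survives any tuning of the parameters and any number of atoms. The constants supplied by the proof are very small, and we claim no new decimal digits. Small odd degrees $d\ge5$, among them the degrees $5$ and $7$ treated in \cite{Har}, remain open.

\subsection{Comparison with earlier work}
Auffinger, Chen and Zeng \cite{ACZ} proved that no finite number of steps is optimal for the Sherrington--Kirkpatrick (SK) model at zero temperature. Theorem~\ref{thm:main} is a quantitative counterpart of their result on sparse graphs. The support of the SK order parameter has since been determined \cite{Chen,Lop,OAI2}. Numerical work \cite{SO} indicates that the $r$-step error in the SK model has order $r^{-4}$, so we do not expect the exponent $6$ in \eqref{eq:rate} to be optimal.

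For several diluted models with Poisson degrees, the infimum over all $r$ is now known to equal the free energy \cite{OAI1,Pan}. This leaves open whether a finite $r$ suffices. For the spin glass on random regular graphs at positive temperature, Concetti \cite[Theorem 1.3]{Con} proved that a full-RSB bound is at least as good as every finite-step bound. His inequality is not strict, and he records the exactness of a finite-step bound as an open question. Our proof uses none of these results.

\subsection{Splitting a level}
Testing an RSB solution by splitting one of its levels is a familiar idea in physics; see \cite{MR}. We use the following version. Take an optimal trial and one of its levels $y$. Let each copy of the trial, independently with probability $t$, move this level to $y-\tau$. To first order $P_d$ changes by $\tau D(t)$, where $D$ is a polynomial of degree at most $d$. Optimality forces double zeros of $D$ at $0$ and at $1$.

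For even $d$ the function $-D''''$ is a limit of squared norms, and we bound it away from zero. Hence $D$ is negative between its zeros. For $d=3$ the polynomial must vanish. We then show that the split trials cannot all satisfy the cavity equation, so that one step of the cavity iteration improves one of them. Sections~\ref{sec:conc}--\ref{sec:gain} provide estimates that are uniform in $d$ and in the trial, and Section~\ref{sec:proof} combines them.

From now on $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute unless stated otherwise, and may change from line to line. We fix the cutoff
\[
Y=200/\sqrt d .
\]

\section{Nested expectations and concentration}\label{sec:conc}

In order to move levels, we describe a filtration by a chain $\Gc_0\subset\dots\subset\Gc_J$ and \emph{parameters} $0=y_0\le y_1\le\dots\le y_J$. Here $\Fc_y=\Gc_j$ for the last $j$ with $y_j\le y$. For $\Gc_J$-measurable $X$, the recursion \eqref{eq:nested} becomes
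\[
X_J=X,\qquad X_{j-1}=y_j^{-1}\log\Eb[e^{y_jX_j}\mid\Gc_{j-1}],
\]
where a step with $y_j=0$ is a conditional expectation. Consecutive steps with equal parameters combine into one. The recursion is monotone in $X$, is additive over functions of different factors of a product, and is analytic in the parameters.

The \emph{tilt by $X$} is the probability measure $\Qb$ with density
\[
\rho=\prod_{j=1}^J\exp\big(y_j(X_j-X_{j-1})\big).
\]
The $j$-th factor has conditional mean one given $\Gc_{j-1}$, so $\Qb=\Pb$ on $\Gc_0$. Suppose that $g$ is a function on one factor of a product, and let $\Ec^g$ be the functional obtained after tilting that factor by $g$. Backward induction on $j$ gives
\begin{equation}\label{eq:gauge}
\Ec(X+g)=\Ec^gX+\Ec g .
\end{equation}

In the next two lemmas the space is a product of $n$ factors, and each $\Gc_j$ is a product of $\sigma$-algebras on the factors. Call $X$ \emph{tame} if it changes by at most $2$ when one coordinate is changed. We use the bounded differences inequality \cite{BLM}: if $Z$ changes by at most $a$ in each coordinate, then $\Eb e^{\lambda(Z-\Eb Z)}\le e^{\lambda^2na^2/8}$.

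\begin{lemma}\label{lem:tame}
Let $X$ be tame and $\Gc_J$-measurable, and let $y_J\le b$. Then each $X_j$ is tame and
\[
\Eb[X\mid\Gc_j]\le X_j\le\Eb[X\mid\Gc_j]+nb/2 .
\]
Moreover, $\log\rho$ changes by at most $4b$ in each coordinate, $\Eb\log\rho\ge-2nb^2$, and $\Eb\rho^2\le e^{8nb^2}$.
\end{lemma}

\begin{proof}
Let $X'$ be the minimum of $X$ over one coordinate. Then $X'_j\le X_j\le X'_j+2$, and $X'_j$ does not depend on that coordinate. So $X_j$ is tame. By Jensen's inequality $X_j$ lies between $\Eb[X\mid\Gc_j]$ and $b^{-1}\log\Eb[e^{bX}\mid\Gc_j]$, and the bounded differences inequality gives the display. Finally,
\[
\log\rho=y_JX_J-\sum_{j<J}(y_{j+1}-y_j)X_j
\]
has differences at most $4b$. The last two claims follow from the bounded differences inequality and $\Eb\rho=1$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $X$ be tame and $\Gc_J$-measurable, and let $y_J\le K/\sqrt n$. Differentiate with respect to the parameters in a direction $(h_j)$ with $\max_j|h_j|\le1$. Then
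\[
|\partial_h\Ec X|\le C_Kn,\qquad|\partial_h^2\Ec X|\le C_Kn^{3/2},
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $K$. Subdivide the steps, repeating $y_j$ and $h_j$, so that each step refines only one factor. Given $\Gc_{j-1}$, the variable $X_j$ then ranges over an interval of length at most $2$. Write $\Eb_j$, $\Var_j$, $\Cov_j$ for moments under $\Qb$ given $\Gc_{j-1}$. Put $v_j=\Var_jX_j$ and $V=\sum_jv_j$.

We claim that $\Eb^\Qb V^2\le Cn^2$. Let $X^*=\max_j|X_j-X_0|$. Lemma~\ref{lem:tame}, bounded differences and Doob's inequality give $\Eb(X^*)^8\le Cn^4$. Since $\Eb\rho^2\le C$, we get $\Eb^\Qb(X^*)^4\le Cn^2$. Under $\Qb$ the sequence $X_j$ is a submartingale, by Jensen's inequality. Let $X_j=X_0+M_j+A_j$ be its Doob decomposition. Then $\Eb^\Qb[A_J-A_j\mid\Gc_j]\le\Eb^\Qb[2X^*\mid\Gc_j]$, and the Garsia--Neveu lemma \cite{DM} turns this into $\Eb^\Qb A_J^4\le C\,\Eb^\Qb(X^*)^4$. Hence $\Eb^\Qb M_J^4\le Cn^2$. As $V$ is the predictable quadratic variation of $M$, Burkholder's inequality $\Eb^\Qb V^2\le C\,\Eb^\Qb M_J^4$ proves the claim.

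For a fixed variable $Z$, the first two derivatives of $y^{-1}\log\Eb e^{yZ}$ are $\int_0^1t\kappa_2(ty)\,dt$ and $\int_0^1t^2\kappa_3(ty)\,dt$. Here $\kappa_i(y)$ is the $i$-th cumulant of $Z$ under the weight $e^{yZ}$. If $Z$ has range at most $2$ and $y\le K$, both derivatives are $O(\kappa_2(y))$. Denoting $\partial_h$ by a dot, we therefore have
\begin{align*}
\dot X_{j-1}&=\Eb_j\dot X_j+h_ja_j,\\
\ddot X_{j-1}&=\Eb_j\ddot X_j+y_j\Var_j\dot X_j+2h_j\Cov_j(X_j,\dot X_j)+h_j^2b_j,
\end{align*}
with $\Gc_{j-1}$-measurable $a_j,b_j=O(v_j)$, and $\dot X_J=\ddot X_J=0$. The first line gives $|\partial_h\Ec X|\le C\,\Eb^\Qb V\le Cn$. It also shows that $\dot X_j+\sum_{i\le j}h_ia_i$ is a $\Qb$-martingale with final value $O(V)$. So $\sum_j\Eb^\Qb\Var_j\dot X_j\le Cn^2$. Summing the second line and using Cauchy--Schwarz, we get $|\partial_h^2\Ec X|\le C(y_Jn^2+n^{3/2}+n)\le Cn^{3/2}$.
\end{proof}

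We will apply this lemma to $X_{2Y}$, which is unaffected by moving parameters inside $[0,2Y]$. Suppose that the parameters of a trial are moved inside $[0,2Y]$ by at most $\tau$ and remain weakly ordered. Then
\begin{equation}\label{eq:taylor}
\text{the change of $P_d$ equals its first-order term plus }O(d^{3/2}\tau^2).
\end{equation}
For a tame function of at most four coordinates, the first-order change of $\Ec X$ is $O(\tau)$ and the remainder is $O(\tau^2)$.

\section{Replica formulas}\label{sec:formulas}

\subsection{The general replica bound}
We quote the interpolation bound of \cite[Appendix E]{SSZ}, as specialized to this model in \cite[Theorem 3.2]{Har}. Let $\beta>0$, and let $x_1,\dots,x_d$ be independent copies of a trial that has trivial $\Fc_0$ and all its levels in $(0,1)$. With $f_\beta(x)=\frac{1-x}2+\frac{1+x}2e^{-\beta}$,
\begin{equation}\label{eq:interp}
\Phi_d(\beta)\le\Ec\log\Big(\prod_{i}f_\beta(x_i)+\prod_{i}f_\beta(-x_i)\Big)-\frac d2\,\Ec\log f_\beta(x_1x_2).
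\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For a trial with variable $t$, put
\[
U=\Ec\Big(\Big|\sum_{i=1}^d t_i\Big|-\sum_{i=1}^d|t_i|\Big)-\frac d2\,\Ec\big(|t_1-t_2|-|t_1|-|t_2|\big).
\]
By \eqref{eq:gauge}, $U=P_d(\zeta)-d/2$, where $\zeta$ is the tilt of this trial by $-|t|$. Conversely, every value $P_d(\zeta)-d/2$ is such a $U$: tilt $\zeta$ by $|u|$.

Assume first that $\Fc_0$ is trivial. Following \cite[Section 4]{Har}, put $x=\sign(t)(1-e^{-\beta|t|})$, and multiply all levels by $2/\beta$. Up to errors bounded in $\beta$, the logarithms in \eqref{eq:interp} are $\beta/2$ times the two arguments of $\Ec$ in $U$. Letting $\beta\to\infty$ gives $2\Phist_d\le U$. A non-trivial $\Fc_0$ is handled by revealing it at an additional level that tends to $0$. This proves the first claim.

For the second, let $y_2=\frac12\log(1/z)$ and $y_1=my_2$. Reveal an index $i$ with law $p$ at level $y_1$, and then $t$ with law $q_i$ at level $y_2$. This trial has $U=2R_d$.
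\end{proof}

\subsection{A quadratic form}
A \emph{field} is a filtered space with a real random variable. The product $AB$ of two fields is their independent sum, and $\bar A$ is $A$ with its variable negated. Inside an absolute value or a recursion, a letter such as $A$ stands for the variable itself. A field is \emph{symmetric} if it is isomorphic to $\bar A$. A convex combination of fields is realized on their disjoint union, with the choice of component being $\Fc_0$-measurable.

We also use signed combinations. Formally, take the real vector space spanned by the isomorphism classes of fields with trivial $\Fc_0$, and identify any field with the convex combination of its restrictions to the atoms of $\Fc_0$. This is a commutative algebra with an involution. The \emph{mass} of an element is the sum of its coefficients. The functional $\Psi(A)=\Ec|A|$ is linear, satisfies $\Psi(\bar A)=\Psi(A)$, and gives
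\[
P_d(\zeta)=\frac d2+\Psi(\zeta^d)-\frac d2\Psi(\zeta\bar\zeta).
\]
For elements of mass zero put $\langle v,w\rangle=-\Psi(v\bar w)$ and $\|w\|^2=\langle w,w\rangle$.

The first part of the next lemma is a form of the positivity behind the interpolation method \cite{FL,PT}. The second follows by a standard argument from harmonic analysis on semigroups \cite{BCR}.

\begin{lemma}\label{lem:psd}
If $w$ has mass zero, then $\|w\|^2\ge0$, and $\|wA\|\le\|w\|$ for every field $A$.
\end{lemma}

\begin{proof}
Fix finitely many fields. A \emph{$y$-node} is an atom of $\Fc_y$ in one of them. For $y$-nodes $a$ of $A$ and $b$ of $B$, let $X_y(a,b)$ be the value of $|A-B|_y$ on $a\times b$, where $A$ and $B$ are taken independent. A \emph{representation with parameter $y$} of a kernel $X$ is an identity
\[
X(a,b)=g(a)+g(b)+y^{-1}\log\big(1-yK(a,b)\big)
\]
with $K$ positive semidefinite and $|yK|<1$. For $y=0$ the last term means $-K(a,b)$.

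At the terminal nodes, identified with their values, $|a-b|$ has a representation with any parameter $y>0$. Indeed, take $M$ large, $g(a)=a+M$ and $yK=1-e^{-2y(\min(a,b)+M)}$. This kernel is the minimum of a non-negative function evaluated at $a$ and at $b$, so it is positive semidefinite. Two operations preserve representations.

\emph{Averaging.} A step of the recursion with parameter $y$ applies the same step to $g$. It replaces $K(a,b)$ by its average over independent children of $a$ and $b$, whose probabilities are reweighted in proportion to $e^{yg}$.

\emph{Lowering.} For $0\le y'<y$, the same kernel has a representation with parameter $y'$ and the same $g$. By the binomial series, $K$ is replaced by
\begin{equation}\label{eq:lower}
K+\sum_{p\ge2}c_p(yK)^p,\qquad
c_p=\frac1{y\,p!}\prod_{i=1}^{p-1}\Big(i-\frac{y'}y\Big)\ge\frac{y-y'}{y^2p(p-1)} .
\end{equation}
The powers are entrywise, so they are positive semidefinite by Schur's theorem.

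Alternating these operations, we reach $X_0(a,b)=g(a)+g(b)-K(a,b)$. If $w$ has mass zero and gives weight $w_a$ to the $0$-node $a$, then $\|w\|^2=\sum_{a,b}w_aw_bK(a,b)\ge0$.

For the second claim let $B=A\bar A$. Cauchy--Schwarz gives $\|wA\|^2\le\|wB\|\,\|w\|$ and $\|wB^j\|^2\le\|wB^{2j}\|\,\|w\|$. So we may assume that $\|w\|=1$, and then $\|wB\|\le\|wB^{2^i}\|^{2^{-i}}$ for every $i$. Since $\|wB^j\|^2$ grows at most linearly in $j$, we get $\|wB\|\le1$.
\end{proof}

Written out for the difference of two fields, the first claim says that
\begin{equation}\label{eq:cnd}
2\Psi(A\bar B)\ge\Psi(A\bar A)+\Psi(B\bar B).
\end{equation}
Note also that $\|\zeta-\eta\|^2\le2\Psi(\zeta\bar\eta)\le4$ for any two trials.

\subsection{The cavity map}
In this subsection $d=3$ or $d=2k\ge4$, and we write $P=P_d$. For a field $A$, let $[A]$ be the trial obtained by tilting by $(|A|-1)_+$ and truncating the variable to $[-1,1]$. If $|u|\le1$, truncation lowers $|A-u|$ by exactly $(|A|-1)_+$. So \eqref{eq:gauge} gives
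\begin{equation}\label{eq:clip}
\Psi(A\bar w)=\Psi([A]\bar w)\quad\text{for every mass-zero combination $w$ of trials.}
\end{equation}
For $d=3$ put $P^\circ=P$ and $T\zeta=[\bar\zeta^2]$. For $d=2k$ put
\[
P^\circ(\zeta)=k+\Psi\big((\zeta\bar\zeta)^k\big)-k\Psi(\zeta\bar\zeta),\qquad
T\zeta=[\zeta^k\bar\zeta^{k-1}].
\]
By \eqref{eq:cnd} with $A=\zeta^k$ and $B=\bar A$, we have $P^\circ\le P$. On symmetric trials $P^\circ=P$, and $T\zeta=[\zeta^{d-1}]$ is the zero-temperature cavity map of M\'ezard and Parisi \cite{MP}. The map $T$ preserves symmetry and creates no new levels. Define the \emph{defect} $\df(\zeta)=\|T\zeta-\zeta\|$.

\begin{lemma}\label{lem:mix}
Let $\zeta_0,\zeta_1$ be trials, $w=\zeta_1-\zeta_0$, $\zeta_t=\zeta_0+tw$ and $p(t)=P^\circ(\zeta_t)$. Then, for $0\le t\le1$,
\[
p'(t)=-d\,\langle T\zeta_t-\zeta_t,w\rangle,\qquad p''(t)\le3d\,\|w\|^2,\qquad p''''(t)\le0 .
\]
\end{lemma}

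\begin{proof}
The formula for $p'$ follows by differentiating and using \eqref{eq:clip}. For $d=3$ the polynomial $p$ is cubic, and $p''=-6\langle w\zeta_t,\bar w\rangle+3\|w\|^2\le9\|w\|^2$ by Lemma~\ref{lem:psd}.

For $d=2k$ let $q=\zeta_t\bar\zeta_t$. Then $q'$ has mass zero and is fixed by the involution, $q''=2w\bar w$, and $q'''=0$. The second and fourth derivatives of $q^k$ are non-negative combinations of terms $q^a(q')^{2b}(q'')^e$ with $b+e\ge1$. Each such term has the form $v\bar v$ with $v$ of mass zero, so $\Psi$ is non-positive on it. The remaining term $-k\Psi(q)$ is quadratic, with second derivative $d\|w\|^2$.
\end{proof}

Taking $\zeta_1=T\zeta_0$ and $t=1/3$ gives a descent property, similar to that of the concave--convex procedure \cite{YR}:
\begin{equation}\label{eq:descent}
P^\circ\big(\tfrac23\zeta+\tfrac13T\zeta\big)\le P^\circ(\zeta)-\tfrac d6\df(\zeta)^2 .
\end{equation}
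A function with $p''''\le0$ lies below its cubic Hermite interpolant on $[0,1]$, because the error is $p''''(t^*)\,t^2(1-t)^2/24$ for some $t^*$. Hence such a function satisfies
\begin{equation}\label{eq:hermite}
p(t)\le\max\big(p(0),p(1)\big)+|p'(0)|+|p'(1)|\qquad(0\le t\le1).
\end{equation}

\begin{lemma}\label{lem:sym}
For every trial $\zeta$ and every $\iota>0$ there is a symmetric trial $\xi$, whose levels are among those of $\zeta$, with $P(\xi)\le P^\circ(\zeta)+\iota$ and $\df(\xi)\le\iota$.
\end{lemma}

\begin{proof}
Since $P^\circ\ge-d/2$, iterating \eqref{eq:descent} produces a trial $\eta$ with $P^\circ(\eta)\le P^\circ(\zeta)$ and arbitrarily small defect. The trial $\bar\eta$ has the same value and the same defect. By Lemma~\ref{lem:mix} and \eqref{eq:hermite}, the symmetric trial $(\eta+\bar\eta)/2$ has value at most $P^\circ(\eta)+4d\df(\eta)$. Now iterate \eqref{eq:descent} again, starting from this trial.
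\end{proof}

For $d=3$ we need one more inequality. Let $\zeta_0,\zeta_1$ be symmetric trials, and let $w$ be any mass-zero combination of trials. By \eqref{eq:clip}, $\langle T\zeta_t-\zeta_t,w\rangle=\langle\zeta_t^2-\zeta_t,w\rangle$. The second difference over $t=0,\frac12,1$ gives
\begin{equation}\label{eq:cubic}
\big|\langle(\zeta_1-\zeta_0)^2,w\rangle\big|\le8\,\|w\|\max_{0\le t\le1}\df(\zeta_t).
\end{equation}

\section{The gain at a single level}\label{sec:gain}

For a trial with variable $u$, let $u^\pm_y=(\pm u)_y$ be given by \eqref{eq:nested}, and put
\[
\ell_y=\tfrac12(u_y^+-u_y^-)\in[-1,1],\qquad\mu_y=\tfrac12(u_y^++u_y^-)\in[0,1].
\]
For $y>0$, the variables $\alpha^\pm=\exp\big(y(u^\pm_y-u^\pm_{y-})\big)$ have conditional mean one given $\Fc_{y-}$. We measure the information revealed at level $y$ by the squared Hellinger distance
\[
H_y=1-\Eb\sqrt{\alpha^+\alpha^-}=\tfrac12\Eb\big(\sqrt{\alpha^+}-\sqrt{\alpha^-}\big)^2 .
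\]
We also write $\lambda=\frac12\log(\alpha^+/\alpha^-)=y(\ell_y-\ell_{y-})$. Negating $u$ negates $\ell_y$ and preserves $\mu_y$.

\subsection{A positive level}
Let $\zeta^{y,\tau}$ denote $\zeta$ with its level $y$ moved to $y-\tau$.

\begin{lemma}\label{lem:positive}
Let $\zeta,\eta$ be symmetric trials with a common level $y\le Y$. Let $0\le n\le d$ and $0\le t\le1$, and put
\[
w=(\zeta^{y,\tau}-\zeta)(\eta^{y,\tau}-\eta)\big((1-t)\zeta+t\zeta^{y,\tau}\big)^n .
\]
Then
\[
\lim_{\tau\downarrow0}\tau^{-1}\|w\|^2\ge c\,y^{-2}H_y(\zeta)^2H_y(\eta)^2 .
\]
\end{lemma}

\begin{proof}
The limit exists by analyticity. Expand $w$ as a signed combination of fields $A_I$. Each is a sum of $n+2$ trials, and $I$ is the set of summands whose level has been moved to $y'=y-\tau$.

\emph{Step 1: an explicit part of the kernel.} Apply the proof of Lemma~\ref{lem:psd} to these fields and to two constant fields $\pm M$. On the $y'$-nodes, $X_{y'}$ has a representation with parameter $y$. So the matrix $Z=\exp(yX_{y'})$ has at most one positive eigenvalue. For a node $a$ of $A_I$, let $Z^\pm(a)$ be the value of $\exp(y(\pm A_I)_{y'})$ on $a$. For large $M$,
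\[
Z(a,\pm M)=e^{yM}Z^\mp(a),\quad Z(M,M)=Z(-M,-M)=1,\quad Z(M,-M)=e^{2yM}.
\]
Multiply the two extra rows and columns by $e^{-yM}$ and let $M\to\infty$. Their $2\times2$ block tends to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, which already has a positive eigenvalue. Hence the Schur complement
\[
Z(a,b)-Z^+(a)Z^-(b)-Z^-(a)Z^+(b)
\]
is negative semidefinite. With $S=Z^++Z^-$ and $m=(Z^+-Z^-)/S$, the two subtracted terms add up to $\frac12S(a)S(b)(1-m(a)m(b))$. Thus, on the nodes of the $A_I$, the kernel $X_{y'}$ has a representation with parameter $y$ in which
\[
e^{yg}=S/\sqrt2\qquad\text{and}\qquad yK-m\otimes m\text{ is positive semidefinite.}
\]
(The condition $|yK|<1$ follows from the positivity of the diagonal of $Z$.)

Continue the proof of Lemma~\ref{lem:psd} from this representation. Use \eqref{eq:lower} to lower $y$ to $y'$, noting that $(yK)^p-m^p\otimes m^p$ is positive semidefinite. In all later lowerings keep only the linear term. For a function $\psi$, let $A_I\{\psi\}$ be the mean of $\psi(m)$ under the tilt of $A_I$ by $g$, and extend this notation linearly to $w$. We obtain
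\[
\|w\|^2\ge\frac\tau{y^2}\sum_{p\ge2}\frac{w\{m^p\}^2}{p(p-1)} .
\]
Take $\psi(m)=(1-m^2)^{3/4}=1+\sum_{p\ge2}\psi_pm^p$. Since $\psi_p=O(p^{-7/4})$, the sum $\sum p^2\psi_p^2$ is finite. As $w\{1\}=0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
\|w\|^2\ge c\,\tau y^{-2}\,w\{\psi\}^2 .
\end{equation}

\emph{Step 2: the limit of $w\{\psi\}$.} Work on the product of the $n+2$ original trials, ordered so that the first two are $\zeta$ and $\eta$. Put $Z_*^\pm=\exp(y\sum_iu^\pm_{i,y-})$ and $x_*=y\sum_i\ell_{i,y-}$. For the field $A_I$ we have $Z^\pm=Z^\pm_*\prod_{i\in I}\alpha_i^\pm$. The conditional mean of $S$ given $\Fc_{y-}$ is therefore $S_*=Z_*^++Z_*^-$, whatever $I$ is. As $\tau\to0$, the density of the tilt by $g$ tends to $\rho\,S/S_*$. Here $\rho$ is the density of the tilt by the tame function $y^{-1}\log S_*$.

Let $f(x)=(\cosh x)^{-1/2}$. Then $S\psi(m)=2\sqrt{Z^+Z^-}\,f\big(x_*+\sum_{i\in I}\lambda_i\big)$. Introduce the commuting operators
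\[
(M_if)(x)=\Eb\Big[\sqrt{\alpha_i^+\alpha_i^-}\,f(x+\lambda_i)\Bigm|\Fc_{y-}\Big].
\]
Summing over $I$, we find
\begin{equation}\label{eq:limit}
\lim_{\tau\downarrow0}w\{\psi\}=\Eb\bigg[\frac\rho{\cosh x_*}
\Big((M_1-1)(M_2-1)\prod_{i\ge3}(1-t+tM_i)f\Big)(x_*)\bigg].
\end{equation}

\emph{Step 3: positivity.} Every smooth $\varphi$ satisfies
\[
\varphi(x+\lambda)=\varphi(x)\cosh\lambda+\varphi'(x)\sinh\lambda
+\int_0^\lambda\sinh(\lambda-a)\,(\varphi''-\varphi)(x+a)\,da .
\]
The conditional means of $\sqrt{\alpha^+\alpha^-}\cosh\lambda$ and $\sqrt{\alpha^+\alpha^-}\sinh\lambda$ are $1$ and $0$. So $(M_i-1)\varphi(x)$ is the integral of $(\varphi''-\varphi)(x+\cdot)$ against a non-negative measure on $[-2y,2y]$. The mass of this measure is $h_i=1-\Eb[\sqrt{\alpha_i^+\alpha_i^-}\mid\Fc_{y-}]$. With $b=\cosh^{-2}x$, direct differentiation gives
\[
(\partial^2-1)^2f=\frac{9-54b+105b^2}{16}\,f\ge\frac f8\ge\frac{e^{-|x|/2}}8 ,
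\]
where the first inequality holds because $54^2<4\cdot105\cdot7$. As $y\le200$, it follows that
\[
(M_1-1)(M_2-1)f(x)\ge c\,h_1h_2\,e^{-|x|/2}.
\]

Conditionally on $\Fc_{y-}$, Hoeffding's lemma gives $-y^2/2\le\Eb\log\alpha_i^\pm\le0$, so $|\Eb\lambda_i|\le y^2/4$. Also $\Var\lambda_i\le y^2$, and $ny^2\le C$. By Jensen's inequality, any product of distinct operators $M_i$ maps $e^{-|x|/2}$ to at least
\[
\exp\Big(-\tfrac12|x|+\tfrac12\sum_i\Eb\log(\alpha_i^+\alpha_i^-)-\tfrac12\Eb\Big|\sum_i\lambda_i\Big|\Big)\ge c\,e^{-|x|/2}.
\]
Thus \eqref{eq:limit} is at least $c\,\Eb[h_1h_2e^F]$, where $F=\log\rho-\frac32|x_*|$.

By Lemma~\ref{lem:tame}, $F$ changes by at most $7y$ in each coordinate, and $\Eb\log\rho\ge-C$. Symmetry gives $\Eb\ell_{i,y-}=0$, so $\Eb|x_*|\le y\sqrt{n+2}\le C$. Since $h_i$ depends only on the $i$-th coordinate,
\[
\Eb[h_1h_2e^F]\ge e^{-14y}\,\Eb h_1\,\Eb h_2\,e^{\Eb F}\ge c\,H_y(\zeta)H_y(\eta).
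\]
Together with \eqref{eq:test}, this proves the lemma.
\end{proof}

\subsection{The outer layer}
The information in $\Fc_0$ requires a different estimate. For a symmetric trial $\xi$, let
\[
\xi^\sharp=\sum_a\Pb(a)\,\ell_0(a)\,\xi|_a ,
\]
where $a$ runs over the atoms of $\Fc_0$. This element has mass zero, and the involution changes its sign.

\begin{lemma}\label{lem:zero}
Let $\xi,\eta$ be symmetric trials, each with $\Eb\ell_0^2\ge v>0$, and let $0\le n\le d$. Then $\|\xi^\sharp\eta^\sharp\xi^n\|^2\ge c_v\,d^{-3/2}$, where $c_v>0$ depends only on $v$.
\end{lemma}

\begin{proof}
We first show that a sum $A$ of $M$ independent trials satisfies
\begin{equation}\label{eq:rough}
\Psi(A)=\Eb\Big[\sum_i\mu_{i,0}+\Big|\sum_i\ell_{i,0}\Big|\Big]+O(\sqrt M).
\end{equation}
Write $A_y^\pm=(\pm A)_y=\sum_iu^\pm_{i,y}$. The expression in brackets is $\max(A_0^+,A_0^-)$, so the lower bound follows from monotonicity.

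The inequality $e^{y|A|_y}\le e^{yA_y^+}+e^{yA_y^-}$ holds for large $y$. It is preserved by conditional expectations, and by raising to a power in $(0,1)$ because such powers are subadditive. So it holds for every $y>0$. For $y=M^{-1/2}$ it gives $|A|_y\le\max(A_y^+,A_y^-)+\sqrt M$. Lemma~\ref{lem:tame} then yields $\Psi(A)\le\Eb\max(A_y^+,A_y^-)+O(\sqrt M)$. Given $\Fc_0$, the variable $A_y^\pm$ has variance at most $M$ and mean at most $A_0^\pm$. This proves \eqref{eq:rough}.

Let $v_1,v_2$ be the values of $\Eb\ell_0^2$ for $\xi,\eta$. For $|a|\le v$, the element $\xi+a\xi^\sharp/v_1$ is a trial. In it $\ell_0$ has mean $a$, while the mean of $\mu_0$ does not depend on $a$, by symmetry. For an integer $L\ge d$ and $|a|,|b|\le v$, put
\[
F(a,b)=\Psi\big(\xi^{2n}(\xi+a\xi^\sharp/v_1)^L(\eta+b\eta^\sharp/v_2)^L\big).
\]
By \eqref{eq:rough}, $F(a,b)$ equals a constant plus $L|a+b|+O(\sqrt L)$. Take the central second difference with step $\delta\le v$ in each variable at the origin. Applied to $|a+b|$, this operation gives $-4\delta$. Applied to $F$, it therefore gives $-4L\delta+O(\sqrt L)$. Choose $\delta=C_1/\sqrt L$ with $C_1$ a large absolute constant, and $L=\lceil C_1^2/v^2\rceil d$. Then $|\partial_a^2\partial_b^2F|\ge\sqrt L/\delta^4\ge cL^{5/2}$ at some point.

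On the other hand, put $w=\xi^\sharp\eta^\sharp\xi^n$, so that $\bar w=w$. The derivative equals $-L^2(L-1)^2(v_1v_2)^{-2}\langle wB,w\rangle$ for some field $B$. By Lemma~\ref{lem:psd} its absolute value is at most $L^4v^{-4}\|w\|^2$. Hence $\|w\|^2\ge cv^4L^{-3/2}$.
\end{proof}

\subsection{Information below the cutoff}

\begin{lemma}\label{lem:cutoff}
For all $d\ge3$ we have $E_{d,1}\le0.833\sqrt d$. There is an absolute constant $v\in(0,\frac14]$ such that every trial with $P_d(\zeta)\le0.84\sqrt d$ has $\Eb\ell_Y^2\ge2v$.
\end{lemma}

\begin{proof}
Let $\eta$ be a uniform sign revealed at level $y$. Then $\Psi(\eta\bar\eta)=1+y^{-1}\log\cosh y$ and $\Psi(\eta^d)\le y^{-1}(\log2+d\log\cosh y)$. So $P_d(\eta)\le y^{-1}\log2+dy/4$, and the minimum of the right-hand side is $\sqrt{d\log2}<0.833\sqrt d$.

Now let $\eta$ be revealed at level $Y$, and put $\phi(x)=Y^{-1}\log\cosh(Yx)$. Since $|u\mp1|=1\mp u$, we have $\Psi(\zeta\bar\eta)=1+\Ec(\mu_Y+\phi(\ell_Y))$. Also $|\sum_iu_i|_Y\ge\sum_i\mu_{i,Y}$, so $\Psi(\zeta^d)\ge d\,\Ec\mu_Y$. Bounding $\Psi(\zeta\bar\zeta)$ by \eqref{eq:cnd} gives
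\[
P_d(\zeta)\ge\frac d2\phi(1)-d\big[\Ec(\mu_Y+\phi(\ell_Y))-\Ec\mu_Y\big].
\]
From $\log\cosh Y\ge\sqrt{1+Y^2}-1\ge Y^2/(2+Y)$ and $d\ge3$, the first term is at least $100\sqrt d/(2+Y)\ge0.85\sqrt d$.

The bracket is the integral over $0\le t\le1$ of the mean of $\phi(\ell_Y)$ under the tilt by $\mu_Y+t\phi(\ell_Y)$. By Lemma~\ref{lem:tame} with $n=1$, these tilts have density at most $e^{4Y}\le C$. As $\phi(x)\le Yx^2/2$, we conclude that $0.01\sqrt d\le CdY\,\Eb\ell_Y^2$.
\end{proof}

\begin{lemma}\label{lem:window}
For any trial and $0<b<Y$, let $H=\sum_{b<y\le Y}H_y$, the sum being over levels. Then
\[
\Eb\ell_Y^2-\Eb\ell_b^2\le C\big(H/b^2+\sqrt H\big).
\]
\end{lemma}

\begin{proof}
At a level $y\le Y$, the variables $\alpha^\pm$ lie between two positive absolute constants. Hence $\Eb\lambda^2\le CH_y$. The conditional mean of $2\lambda$ equals that of $(\log\alpha^+-\alpha^+)-(\log\alpha^--\alpha^-)$. By the mean value theorem, this expression is bounded in absolute value by $C|\lambda|(|\log\alpha^+|+|\log\alpha^-|)$. Since $\ell_y=\ell_{y-}+\lambda/y$, Cauchy--Schwarz gives
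\[
\Eb\ell_y^2-\Eb\ell_{y-}^2\le CH_y/y^2+C\sqrt{H_yJ_y},\qquad
J_y=\sum_\pm\Eb(u_y^\pm-u_{y-}^\pm)^2 .
\]
The processes $1-u_y^\pm$ are submartingales with values in $[0,2]$, so $\sum_yJ_y\le8$. Sum over the levels and apply Cauchy--Schwarz once more.
\end{proof}

\section{Improved $r$-RSB bounds}\label{sec:proof}

\begin{proposition}\label{prop:main}
There is an absolute $c_0\in(0,1]$ with the following property. Let $d=3$ or $d=2k\ge4$, let $1\le s\le r$, and let $1/\eps$ be a positive integer. If $E_{d,r}\le E_{d,r+s}+\eps^2\sqrt d$, then $\eps\ge c_0s/r^4$.
\end{proposition}

\begin{proof}
Write $P=P_d$ and $E=E_{d,r+s}$. Every trial with at most $r+s$ levels has $P\ge E$. If such a trial $\xi$ is symmetric, then \eqref{eq:descent} gives
\begin{equation}\label{eq:defect}
\df(\xi)^2\le\tfrac6d\big(P(\xi)-E\big).
\end{equation}
A small absolute constant $\theta>0$ will be fixed at the end of Step 3. Until then no constant depends on it. We may assume that $\eps\le\min(\theta,1/s)$, since otherwise the conclusion holds for any $c_0\le\theta$.

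\medskip
\emph{Step 1: separating the levels.} Take a trial with at most $r$ levels and $P\le E+2\eps^2\sqrt d$. Keeping its chain of $\sigma$-algebras fixed, minimize $P$ over all weakly ordered parameters in $[0,L]$, where $L$ exceeds $2Y$ and all the original levels. At the minimum, each level in $(0,L)$ can be moved in both directions, so the derivative with respect to it vanishes.

Round every level below $Y+\eps/\sqrt d$ down to a multiple of $\eps/\sqrt d$. Note that $Y$ is such a multiple. By \eqref{eq:taylor}, the rounding costs $O(\eps^2\sqrt d)$. Then apply Lemma~\ref{lem:sym}. We obtain a symmetric trial $\zeta$ with at most $r$ levels and
\[
P(\zeta)\le E+C\eps^2\sqrt d,\qquad\df(\zeta)\le\iota,
\]
where $\iota$ is as small as we wish in terms of $d$, $r$ and $\eps$. Let $\Lambda$ be the set of levels of $\zeta$ in $(0,Y]$. Each of them has distance at least $\eps/\sqrt d$ from $0$ and from all other levels.

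\medskip
\emph{Step 2: the first-order polynomials.} For $y\in\Lambda$ let
\[
D_y(t)=\frac\partial{\partial\tau}P\big((1-t)\zeta+t\zeta^{y,\tau}\big)\Big|_{\tau=0+}.
\]
This is a polynomial with $D_y(0)=0$, and $D_y''''\le0$ on $[0,1]$ by Lemma~\ref{lem:mix}. Move all levels in $\Lambda$ simultaneously by $\eps/(2\sqrt d)$, each in the direction that lowers $P$ to first order. The result still has $P\ge E$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:D1}
\sum_{y\in\Lambda}|D_y(1)|\le C\eps d .
\end{equation}

For $\tau_0\le\tau_1$ of absolute value at most $\eps/(2\sqrt d)$, we have
\[
P\big((1-t)\zeta^{y,\tau_0}+t\zeta^{y,\tau_1}\big)
=P(\zeta)+\tau_0D_y(1)+(\tau_1-\tau_0)D_y(t)+O\big(d^{3/2}(\tau_0^2+\tau_1^2)\big).
\]
This follows from \eqref{eq:taylor}, because the left-hand side does not depend on $t$ when $\tau_0=\tau_1$. The remainder is a polynomial in $t$ of degree at most $d$. By Markov's inequality for polynomials, its derivative obeys the same bound with an extra factor $2d^2$.

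Differentiate at $t=0$ with $(\tau_0,\tau_1)=(0,\sqrt\iota)$, and at $t=1$ with $(\tau_0,\tau_1)=(-\sqrt\iota,0)$. In both cases the derivative is taken at the trial $\zeta$. By Lemma~\ref{lem:mix}, the derivative of the left-hand side is then at most $2d\iota$ in absolute value. Hence $|D_y'(0)|+|D_y'(1)|\le Cd^{7/2}\sqrt\iota$, and we choose $\iota$ so that this is at most $\eps/r$. Now \eqref{eq:hermite} and \eqref{eq:D1} imply
\begin{equation}\label{eq:Dupper}
\sum_{y\in S}D_y(t)\le C\eps d\qquad\text{for all }S\subset\Lambda\text{ and }0\le t\le1 .
\end{equation}

\medskip
\emph{Step 3: the smallest levels carry little information.} Let $b=2\theta/\sqrt d$, and let $v$ be the constant of Lemma~\ref{lem:cutoff}. We claim that $\zeta$ satisfies $\Eb\ell_b^2<v$ if $\theta$ is small enough.

Suppose not. Let $\xi$ be obtained from $\zeta$ by moving all levels in $(0,b]$ to $0$. Then $\xi$ is symmetric and has $\Eb\ell_0^2\ge v$. By \eqref{eq:taylor}, \eqref{eq:D1} and \eqref{eq:defect},
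\[
P(\xi)\le E+C\theta^2\sqrt d,\qquad\df(\xi)\le C\theta d^{-1/4}.
\]
Put $\tau=\theta/\sqrt d$, and let $\xi'$ be $\xi$ with the information in $\Fc_0$ postponed to level $\tau$. Let $\Delta=\xi'-\xi$ and $\xi_t=\xi+t\Delta$. These trials are symmetric and have at most $r+1$ levels. By Lemma~\ref{lem:taylor}, $\|\Delta\|^2\le C\tau$.

For copies of $\xi$, regard $|u_1+\dots+u_d|_0$ and $|u_1-u_2|_0$ as functions of independent atoms of $\Fc_0$. Take their orthogonal Hoeffding decompositions. Let $W_j$ and $W_j'$ be the total squared norms of the components that involve exactly $j\ge1$ coordinates. Put $V_j=W_j-\frac d2W_j'$, so that $V_j=W_j\ge0$ for $j\ge3$. The derivative of $\tau^{-1}\log\Eb e^{\tau X}$ at $0$ is half the variance of $X$. Therefore \eqref{eq:taylor} gives
\begin{equation}\label{eq:hoeff}
P(\xi_t)=P(\xi)+\frac\tau2\sum_jV_j\big(1-(1-t)^j\big)+O(\theta^2\sqrt d).
\end{equation}

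We derive three estimates. First, $P(\xi_1)\ge E$ gives $\sum_jV_j\ge-C\theta d$.

Second, the $t$-derivative of $P(\xi_t)$ at $0$ involves only one postponed coordinate, in which both functions have range at most $2$. Expanding in that coordinate gives
\[
-d\,\langle T\xi-\xi,\Delta\rangle=d\,\Psi(\Delta\xi^{d-1})-d\,\Psi(\Delta\xi)
=\frac\tau2\sum_jjV_j+O(d\tau^2).
\]
Hence $|\sum_jjV_j|\le Cd\big(\df(\xi)/\sqrt\tau+\tau\big)\le C\sqrt\theta\,d$.

Third, for a random atom $a$ of $\Fc_0$, the number $V_1/d$ is the difference between the second moments of $\Psi((\xi|_a-\xi)\xi^{d-1})$ and $\Psi((\xi|_a-\xi)\xi)$. These two variables are bounded by $2$, and by \eqref{eq:clip} they differ by at most $2\df(\xi)$. So $|V_1|\le C\theta d$.

Since $\sum_{j\ge3}(j-2)W_j=\sum_jjV_j-2\sum_jV_j+V_1$, the three estimates give $\sum_{j\ge3}jW_j\le C\sqrt\theta\,d$. The second estimate then bounds $V_2$ as well, and we get
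\begin{equation}\label{eq:Vsmall}
\sum_j|V_j|\le C\sqrt\theta\,d .
\end{equation}

Suppose that $d=2k$. The product of $\ell_0$ over four coordinates has norm at most one and lies in the Hoeffding subspace of those coordinates. Testing against it and using Lemma~\ref{lem:zero},
\[
W_4\ge\binom d4\Psi\big((\xi^\sharp)^4\xi^{d-4}\big)^2
=\binom d4\big\|(\xi^\sharp)^2\xi^{k-2}\big\|^4\ge cd .
\]
For small $\theta$ this contradicts \eqref{eq:Vsmall}.

Suppose that $d=3$. By \eqref{eq:hoeff}, \eqref{eq:Vsmall} and \eqref{eq:defect}, we have $\df(\xi_t)\le C\theta^{3/4}$ for all $t$. Let $\eta_y$ be the trial that is uniform on $\{\pm\frac12\}$ and is revealed at $y\ge0$. Put $\Gamma=\eta_\tau-\eta_0$. Then $\Gamma^2$ is a mass-zero combination of trials, and $\|\Gamma^2\|^2\le C\tau$ by Lemma~\ref{lem:taylor}. So \eqref{eq:cubic} gives
\[
\|\Delta\Gamma\|^2=\langle\Delta^2,\Gamma^2\rangle\le C\theta^{5/4}.
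\]
On the other hand, expand $-\Psi(\Delta^2\Gamma^2)$ to first order as in \eqref{eq:hoeff}. Inclusion--exclusion leaves $\frac\tau2W+O(\tau^2)$. Here $W$ is the squared norm of the Hoeffding component of $|A|_0$ that involves all four coordinates, for the field $A=\xi^2\eta_0^2$. The same test as before gives $W\ge\|\xi^\sharp\eta_0^\sharp\|^4\ge c$. Thus $c\theta\le C\theta^{5/4}$, which is false for small $\theta$. The claim is proved.

Fix $\theta$ so that the claim holds and so that $\eps\le\theta$ implies $P(\zeta)\le0.84\sqrt d$. The latter is possible because $E\le0.833\sqrt d$. Lemma~\ref{lem:cutoff} gives $\Eb\ell_Y^2-\Eb\ell_b^2\ge v$. Writing $H_y=H_y(\zeta)$, Lemma~\ref{lem:window} then gives $\sum_{b<y\le Y}dH_y\ge c$. Let $S$ consist of the $s$ levels in $(b,Y]$ with the largest $H_y$, or of all these levels if there are fewer. Then
\begin{equation}\label{eq:Slower}
\sum_{y\in S}dH_y\ge cs/r .
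\end{equation}

\medskip
\emph{Step 4: splitting the levels in $S$.} Now put $\tau=\eps/(2\sqrt d)$. Let $\zeta'$ be $\zeta$ with every level in $S$ lowered by $\tau$. Put $\Delta=\zeta'-\zeta$ and $\zeta_t=\zeta+t\Delta$. These symmetric trials have at most $r+s$ levels, so by \eqref{eq:taylor},
\[
E\le P(\zeta_t)=P(\zeta)+\tau\sum_{y\in S}D_y(t)+O(\eps^2\sqrt d).
\]
Together with \eqref{eq:Dupper}, this shows that for $0\le t\le1$,
\begin{equation}\label{eq:flat}
\Big|\sum_{y\in S}D_y(t)\Big|\le C\eps d,\qquad P(\zeta_t)\le E+C\eps^2\sqrt d .
\end{equation}
We will deduce that
\begin{equation}\label{eq:Supper}
\sum_{y\in S}dH_y\le Cs^{3/4}\eps^{1/4}.
\end{equation}
Comparing \eqref{eq:Supper} with \eqref{eq:Slower} gives $\eps\ge cs/r^4$, as required.

Suppose that $d=2k$. By Lemma~\ref{lem:positive} and $y^{-2}\ge cd$,
\begin{align*}
-D_y''''(t)&=24\binom d4\lim_{\tau'\downarrow0}\frac1{\tau'}
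\Big\|(\zeta^{y,\tau'}-\zeta)^2\big((1-t)\zeta+t\zeta^{y,\tau'}\big)^{k-2}\Big\|^2\\
&\ge c\,d\,(dH_y)^4 .
\end{align*}
Take the fourth difference of $\sum_{y\in S}D_y$ with step $1/4$. By \eqref{eq:flat} we get $\sum_{y\in S}(dH_y)^4\le C\eps$, and H\"older's inequality gives \eqref{eq:Supper}.

Suppose that $d=3$. By \eqref{eq:flat} and \eqref{eq:defect}, $\df(\zeta_t)\le C\eps$. Put $\Gamma_y=\eta_{y-\tau}-\eta_y$ and $w=\sum_{y\in S}\Gamma_y^2$. For the following expansions, regard the shifts of the different levels as separate variables and use Lemma~\ref{lem:taylor}. A squared norm containing the factor $\Gamma_y$ vanishes whenever the shift of $y$ is zero. So only that shift can contribute to first order. Consequently $\|\Gamma_y\Gamma_{y'}\|^2=O(\eps^2)$ for $y\ne y'$, while $\|\Gamma_y^2\|^2=O(\eps)$. Since $s\eps\le1$,
\[
\|w\|^2=\sum_{y,y'\in S}\|\Gamma_y\Gamma_{y'}\|^2\le Cs\eps .
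\]
For $y\in S$ we have $b<y\le Y$, so $H_y(\eta_y)=1-1/\cosh(y/2)\ge c$. The same expansion and Lemma~\ref{lem:positive} with $n=0$ give $\|\Delta\Gamma_y\|^2\ge c\eps H_y^2-C\eps^2$. Summing over $S$ and applying \eqref{eq:cubic},
\[
c\eps\sum_{y\in S}H_y^2-Cs\eps^2\le\langle\Delta^2,w\rangle\le C\eps\sqrt{s\eps}.
\]
Thus $\sum_{y\in S}H_y^2\le C\sqrt{s\eps}$, and Cauchy--Schwarz gives \eqref{eq:Supper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take $1/\eps=\lceil2r^4/(c_0s)\rceil$. Then $c_0s/(3r^4)\le\eps<c_0s/r^4$, so Proposition~\ref{prop:main} gives
\[
E_{d,r}-E_{d,r+s}>\eps^2\sqrt d\ge\tfrac19c_0^2\,s^2r^{-8}\sqrt d .
\]
Dividing by $d$ proves (i).

(ii) Let $d=2k+1\ge5$, and let $\zeta$ have at most $r$ levels. Apply \eqref{eq:cnd} with $A=\zeta^k$ and $B=\bar\zeta^{k+1}$, and then Lemma~\ref{lem:sym} in the even degrees $d\pm1$. This gives
\[
P_d(\zeta)\ge\tfrac12\big(P^\circ_{d-1}(\zeta)+P^\circ_{d+1}(\zeta)\big)
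\ge\tfrac12\big(E_{d-1,r}+E_{d+1,r}\big).
\]
Every trial $\xi$ satisfies $|\Psi(\xi^{d\pm1})-\Psi(\xi^d)|\le1$ and $0\le\Psi(\xi\bar\xi)\le2$. Hence $|P_{d\pm1}(\xi)-P_d(\xi)|\le3/2$, and so $E_{d\pm1,r+s}\ge E_{d,r+s}-3/2$. Part (i) in the degrees $d\pm1$ now yields
\[
E_{d,r}\ge E_{d,r+s}-\tfrac32+c\,s^2r^{-8}\sqrt{d-1}.
\]
Dividing by $d$ and decreasing $c$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2rsb}]
By Lemma~\ref{lem:valid}, $R_d-\Phist_d\ge\frac d2(B_{d,2}-B_{d,3})$. Apply Theorem~\ref{thm:main} with $r=2$ and $s=1$. Choose $d_0$ so that for $d\ge d_0$ the term $3/(2d)$ is at most half of $c\,2^{-8}d^{-1/2}$.
\end{proof}

\end{document}
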